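# The Differential Game of Active Target Defense with a Slow Defender: The Exact Miss Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Attacker pursues a slower, maneuvering Target, which is assisted by a Defender. This paper solves the game in which the Defender is also slower than the Attacker but has an interception radius $\ell>0$. The payoff is the miss distance, that is, the closest approach of the Attacker to the Target before interception. The players have simple motion in $\mathbb R^d$, $d\ge2$, with any speeds $0<V_T,V_D<V_A$. We prove that the Value exists at every state, and we construct it from one Cartesian oval and two first-order differential equations. Both sides receive position-based strategies that are optimal up to an arbitrarily small error. Apart from ties, this decides the Game of Kind for every lethal radius of the Attacker. The maximum of the Value over all states is exactly $\ell(V_A+V_T)/(V_A-V_D)$. For fixed positions off one explicit surface and all sufficiently small $\ell$, the Value equals either this maximum or zero.

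## I. Introduction

In active target defense, a Target ($T$) and a Defender ($D$) cooperate against an Attacker ($A$). The basic quantity is the miss distance that the team can enforce, because it determines which warheads the Target survives.

For players with simple motion [1], the miss distance has been studied when the Defender is as fast as the Attacker [2] or faster [3]. An interception radius was introduced in [4]. Liang et al. [5] and Garcia, Casbeer, and Pachter [6] studied the winning regions and the play inside the Attacker's region. Zhao, Ji, and Zhao [7] recently treated two positive radii for missiles of equal speed and a Target confined to a surface.

A slower Defender is set aside in [6], on the ground that the Attacker can fly around a slow point. With a positive radius, the Attacker must instead fly around a moving ball. Paths of this kind appear in the work of Hagedorn and Breakwell [8]. They were used to defend a fixed area by Fu and Liu [9], and a fixed point by Das et al. [10], which is the work closest to ours. A numerical study with aerodynamic vehicles and a fixed target appears in [11]. To our knowledge, the miss distance has not been determined for a slow Defender and a maneuvering Target.

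This game has a feature that the games with a fast Defender lack. The Attacker can always decline to be intercepted and try again, so the team must protect the Target for all time.

The main contribution of this paper is the Value of this game at every state, for all speeds $0<V_T,V_D<V_A$. The solution shows that the Target can use the Defender as a permanent screen, and it gives the exact limit of that protection. For example, take $V_T=0.5V_A$ and $V_D=0.9V_A$. A Defender launched from the Target while the Attacker is at least $20\ell$ away yields the Value $15\ell$. The barriers have corners, including focal surfaces in the sense of [12], and the verification covers all of them.

The tools are classical. Involutes occur as barriers in [1], and the two families of bitangent circles used below belong to the old geometry of Cartesian ovals. The strategies use the extremal aiming of Krasovskii and Subbotin [13].

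Section II formulates the game and states the solution. Section III constructs the barriers. Section IV gives the strategies and proves the main theorem. Section V contains closed forms and examples, and Section VI concludes.

## II. The Differential Game

### A. Game of Degree and Game of Kind

Normalize $V_A=1$, and let $\alpha=V_T$ and $\beta=V_D$ lie in $(0,1)$. The state $\mathbf x=(x_A,x_D,x_T)\in(\mathbb R^d)^3$ obeys
$$\dot x_A=u_A,\qquad \dot x_D=\beta u_D,\qquad \dot x_T=\alpha u_T .$$
The controls are measurable unit vectors. Nothing changes if shorter vectors are allowed. Write
$$r=|x_A-x_D|,\qquad R=|x_A-x_T|,\qquad L=|x_D-x_T| .$$
Initially $r>\ell$. Interception occurs at the first time $t_f\le\infty$ at which $r=\ell$. The Attacker minimizes, and the team maximizes,
$$J=\inf_{0\le t\le t_f}R(t).$$

A strategy holds its headings constant between sampling instants $t_j\to\infty$ and chooses them from the positions observed so far. Let $V^+$ be the infimum of the upper bounds on $J$ that the Attacker can guarantee against all controls. Let $V^-$ be the supremum of the lower bounds that the team can guarantee. Then $V^-\le V^+$, and when they agree we call this number the Value $V$.

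The Value also solves the Game of Kind. An Attacker with lethal radius $\ell_A$ destroys the Target before interception if $\ell_A>V$. The team protects the Target for all time if $\ell_A<V$.

### B. The shape plane

Identify a plane containing the players with $\mathbb C$, and define the *shape*
$$z=\frac{x_T-x_A}{x_A-x_D},\qquad\text{so that}\quad R=r|z|,\quad L=r|1+z| .$$
The shape is defined up to conjugation. We define functions for $\operatorname{Im}z\ge0$ and extend them by reflection. Let
$$\psi(z)=|1+z|-\alpha-\beta|z|,\qquad K=\{\psi\le0\},\qquad C=\partial K .$$
Thus $z\in K$ if and only if $L\le\alpha r+\beta R$. The Cartesian oval $C$ meets the real axis at $-m_0$ and $-m_1$, where
$$m_0=\frac{1-\alpha}{1+\beta},\qquad m_1=\frac{1+\alpha}{1-\beta}.$$

For $0<\varepsilon<m_1$, put
$$B=\{|z|<\varepsilon\},\qquad I=B\cap\operatorname{int}K,\qquad O=\mathbb C\setminus(K\cup\overline B).$$
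Section III constructs a function $v=v_\varepsilon$ that depends only on $\alpha,\beta,\varepsilon$. It is given by (9) on $I$ and by (14)–(15) on $O$. Define the set of states
$$\mathcal R_\varepsilon=\{z\in K\setminus B\}\ \cup\ \{z\in I,\ r\ge\ell v_\varepsilon(z)\}\ \cup\ \{z\in O,\ r<\ell v_\varepsilon(z)\}.$$

**Theorem 1.** *Let $0<\alpha,\beta<1$, $\ell>0$, and $d\ge2$. At every state with $r>\ell$ the Value exists, and*
$$V(\mathbf x)=\ell\,\sup\{\varepsilon\in(0,m_1):\ \mathbf x\in\mathcal R_\varepsilon\},\qquad \sup\emptyset=0. \tag{1}$$

*Remark.* For fixed $w\in\mathbb C$, the quantity $r|z-w|$ is the length of $x_T-(1+w)x_A+wx_D$. The Attacker can move this vector at speed $|1+w|$, and the team at speed $\alpha+\beta|w|$. The two sides are evenly matched exactly when $w\in C$. Every barrier below is an envelope of surfaces $r|z-w|=\text{const}$ with $w\in C$.

## III. Construction of the Barriers

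### A. The oval

The function $\psi$ increases at rate at least $1-\beta$ along rays from $-1$, and $0\notin K$. Hence $C$ is a smooth Jordan curve. Moreover, $\psi$ has the sign of
$$P(z)=(1-\beta^2)|z|^2-2\alpha\beta|z|+2\operatorname{Re}z+1-\alpha^2 .$$

Parametrize $C$ counterclockwise by arclength, as $q(s)=m(s)e^{i\phi(s)}$, with $q(0)=-m_0$ and $q(s_\pi)=-m_1$. Let $s_\circ>s_\pi$ correspond to a lowest point of $C$. Write $\tau=q'$, $\nu=-i\tau$, and $\tau'=i\kappa\tau$. Put $k=1-\beta^2-\alpha\beta/m$ and $n=|kq+1|$. Then $\nabla P(q)=2(kq+1)=2n\nu$, and
$$m'=\frac{\operatorname{Im}q}{mn},\qquad n\kappa=1-\beta^2-\frac{\alpha\beta(1-m'^2)}{m}. \tag{2}$$
In particular, $m$ increases on $[0,s_\pi]$.

Define
$$m_b=\frac{\alpha\beta}{1-\beta^2},\qquad m_f=\frac{1-\alpha^2}{\alpha\beta},\qquad m_*=\sqrt{m_bm_f}=\sqrt{m_0m_1}.$$
The sign of $k$ is that of $m-m_b$. If a ray from $0$ meets $C$ twice, the two moduli have product $m_*^2$.

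Let $s_b,s_f,s_*,s_\varepsilon\in[0,s_\pi]$ be the parameters at which $m=m_b,m_f,m_*,\varepsilon$. If a value is not attained, take the nearer endpoint. When $\alpha^2+\beta^2\le1$ we have $s_b\le s_*\le s_f$. Otherwise $0<s_f<s_*<s_b<s_\pi$.

For a fixed point $z$, set
$$\eta(s,z)=\frac{\tau}{z-q}=a+ib .$$
Thus $b>0$ means that $z$ is on the outer side of the tangent at $q$. Since $\eta'=i\kappa\eta+\eta^2$,
$$a'=a^2-b(b+\kappa),\quad b'=a(\kappa+2b),\quad(\arg\eta)'=b+\kappa,\quad(\ln|z-q|)'=-a. \tag{3}$$
For $z=0$, write $\eta_0=-m'/m+ib_0$. Then
$$m'^2+m^2b_0^2=1,\qquad \phi'=-b_0,\qquad m''=mb_0(b_0+\kappa). \tag{4}$$

We use two closed disks of the Riemann sphere:
$$\Omega_s=\{k|z|^2+2\operatorname{Re}z\ge\alpha\beta(m-m_f)\},\qquad \Theta_s=\{|z-o|\le\varsigma\}.$$
Here $o=(\alpha\beta e^{i\phi}-1)/(1-\beta^2)$ and $\varsigma^2=|o|^2-m_*^2$, so $\Theta_s$ depends only on $\phi$.

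**Lemma 1.** *The following hold for $0\le s\le s_\circ$.*

*(a) The sign of $b_0$ is that of $m_*-m$, and $b_0+\kappa>0$. On $[s_\pi,s_\circ]$ we have $m>\max(m_b,m_*)$.*

*(b) There is $s_i\in[0,s_*)$ such that $\kappa<0$ on $[0,s_i)$ and $\kappa>0$ on $(s_i,s_\circ]$.*

*(c) The disk $\Omega_s=\{b\ge-k/(2n)\}$ misses $\operatorname{int}K$, and $b\ge-\kappa/2$ on it. The disk $\Theta_s=\{b\le-(1-\beta^2)/(2n)\}$ lies in $K$ and meets $C$ only on the ray $\arg z=\phi$. On it, $b\le-\kappa/2$.*

*(d) If $s\ge s_*$, the ray $\{q+y\tau:y\ge0\}$ misses $\operatorname{int}K$.*

*Proof.* (a) Let $\zeta$ be the cosine of the angle between $q$ and $1+q$. The law of cosines and the formula for $\nabla\psi$ give
$$\zeta-\beta=\frac{(1-\beta^2)(m^2-m_*^2)}{2m(\alpha+\beta m)},\qquad mb_0=\frac{\beta-\zeta}{\sqrt{1-2\beta\zeta+\beta^2}} .$$
These give the sign of $b_0$. They also give $d\zeta/dm>0$ and $d(mb_0)/d\zeta<0$. By (3), $(mb_0)'=-m'(b_0+\kappa)$, so $b_0+\kappa=-d(mb_0)/dm>0$.

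At $s_\circ$ we have $\nu=-i$ and $\operatorname{Im}q<0$, hence $k>0$ and $b_0<0$. Finally, $m$ decreases on $[s_\pi,s_\circ]$.

(b) On $[0,s_*]$ the quantity $mb_0\ge0$ decreases, so $n\kappa$ increases by (2) and (4). For $s\ge s_*$, part (a) gives $\kappa>-b_0\ge0$.

(c) The quadratic functions
$$P(z)-\frac{\alpha\beta}{m}(|z|-m)^2,\qquad P(z)+2\alpha\beta\big(|z|-\langle z,e^{i\phi}\rangle\big)$$
define $\Omega_s$ and $\Theta_s$, and they bound $P$ from below and from above. They agree with $P$ to first order at $q$. Hence they equal $|z-q|^2(k+2nb)$ and $|z-q|^2(1-\beta^2+2nb)$. Also, $k\le n\kappa\le1-\beta^2$ by (2).

(d) If $k\ge0$, the ray lies in $\Omega_s$. Otherwise $s<s_\pi$, and $|z|$ increases along the ray. The second derivative of $P$ along it has the form $2(1-\beta^2)-c/|z|^3$ with a constant $c\ge0$. It starts at $2n\kappa>0$ and cannot decrease, so $P\ge0$ on the ray. $\square$

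### B. Families of arcs

Let $E(s)\ne q(s)$ be continuous and piecewise smooth, lying always in $\Omega_s$ or always in $\Theta_s$. Write
$$\eta(s,E(s))=-\chi+ib_e .$$
Define the arc $\gamma_s$ by $a=-\chi$, with $b\ge b_e$ in the first case and $b\le b_e$ in the second. It is a circular arc that leaves its *foot* $q(s)$ orthogonally to $C$, stays in the disk, and ends at $E(s)$. We will require
$$\chi'+\chi^2\le b_e(b_e+\kappa). \tag{5}$$

Equality holds in (5) wherever $E'=0$. It also holds wherever $E$ lies on the boundary of the disk and $E'$ is normal to that boundary. Indeed, $E'$ is then tangent to $\gamma_s$, so it does not contribute to the derivative of $a(s,E(s))$, and (3) applies.

**Lemma 2.** *Assume (5). Suppose that the closed curve formed by the feet, the last arc, the end points, and the first arc runs once around a Jordan domain. The curve may also run out and back along a smooth slit, and the last arc may shrink to a point. Then the intermediate open arcs cover the domain minus the slit exactly once. For arcs in $\Omega_s$, the domain is the one not containing $-1$.*

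*Proof.* On the open arc, Lemma 1(c) gives $b(b+\kappa)>b_e(b_e+\kappa)$. Therefore
$$\partial_s(a+\chi)=\chi'+\chi^2-b(b+\kappa)<0 . \tag{6}$$
The arcs thus define a continuous map of a closed rectangle that is locally injective in the interior. For arcs in $\Omega_s$, use the coordinate $1/(z+1)$ to make this a map into the plane.

The local degree is constant and equal to $\pm1$. So the number of preimages of a point off the boundary curve is the absolute value of its winding number, which is one in the domain and zero outside.

Suppose an interior parameter were mapped to the boundary curve. The map is open in the interior, so some nearby point off the curve would have two preimages: one near this parameter and one near the boundary of the rectangle. This is impossible. $\square$

If a weight $\omega>0$ satisfies $\omega'=\chi\omega$, then $\omega(s)/|z-q(s)|$ is stationary in $s$ when $z\in\gamma_s$. Its gradient in $z$ can therefore be computed with $s$ frozen.

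For a function $u>0$, define the *pole* of a vector $\xi\in\mathbb C$ at $z$ by
$$w=z-u(z)/\bar\xi ,$$
with $w=\infty$ if $\xi=0$. The gradient of $|z-q|/\omega$ has pole $q$.

We use Fréchet subgradients and supergradients. For a locally Lipschitz function, each is a convex combination of limits of gradients, which may be taken outside any null set [14, Theorem 2.5.1]. The map $\xi\mapsto w$ preserves circles and sends $\infty$ to $z$. This gives two rules.

- **(P1)** A segment of vectors corresponds to an arc joining the two poles. The arc lies on the circle through these poles and $z$, and it avoids $z$.
- **(P2)** If $z$ is not interior to a closed disk, the vectors with poles in that disk form a convex set.

### C. Inside the oval

Assume $\varepsilon>m_0$, since otherwise $I$ is empty.

If $\varepsilon>m_*$, we first construct a focal curve. On $[\phi(s_*),\phi(s_\varepsilon)]$, solve
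$$\frac{dF}{d\phi}=j\,(F-o),\qquad j=\frac{m_b\langle F,ie^{i\phi}\rangle}{\varsigma^2},\qquad F(\phi(s_\varepsilon))=q(s_\varepsilon). \tag{7}$$
The function $G=|F-o|^2-\varsigma^2$ satisfies $dG/d\phi=2jG$. Hence $F$ stays on $\partial\Theta$ and moves normally to it.

At a zero of $\langle F,ie^{i\phi}\rangle$, its derivative is $-|F|<0$. Thus $j>0$ before the final point. Also,
$$\frac{d}{d\phi}\big(|F|^2-m_*^2\big)=j\,\big(|F|^2-m_*^2\big), \tag{8}$$
so $|F|$ increases strictly to $\varepsilon$. Followed backward, $F$ moves toward $o$, and $\operatorname{Im}o>0$. Apart from its final point, $F$ is therefore a simple regular arc in $I\cap\{\operatorname{Im}z>0\}$. We call it the *slit*.

For $0\le s<s_\varepsilon$, set
$$E(s)=\begin{cases}\varepsilon e^{i\phi(s)},& m\varepsilon\le m_*^2,\\ F(\phi(s)),& m\varepsilon>m_*^2.\end{cases}$$
Then $E(s)\in\Theta_s$, and only the first case occurs when $\varepsilon\le m_*$. Define $\mu$ by $\mu'=\chi\mu$ and $\mu(0)=\varepsilon-m_0$.

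In the first case, $\mu=\varepsilon-m$ and $b_e=-mb_0/\mu<0<b_0$. Then (4) gives $\chi'+\chi^2=b_e(b_0+\kappa)$, so (5) holds. In the second case (5) holds with equality.

The point $E(s)$ runs clockwise along $\partial B$ from $-\varepsilon$ to $q(s_\varepsilon)$. It then runs out and back along the slit, if there is one. The first arc is $[-\varepsilon,-m_0]$. The arcs shrink to a point as $s\to s_\varepsilon$, because $|z-q|\le|E-q|$ on them. Lemma 2 therefore applies to the upper half of $I$, and we define
$$v(z)=\frac{\mu(s)}{|z-q(s)|}\qquad(z\in\gamma_s). \tag{9}$$

**Proposition 1.** *The function $u=1/v$ is well defined and locally Lipschitz on $I$. It tends to $0$ at $C\cap B$ and to $1$ at $\partial B\cap\operatorname{int}K$. Moreover:*

*(i) $|z|\ge\varepsilon u(z)$;*

*(ii) every supergradient has its pole in $K$;*

*(iii) the pole of every subgradient is the foot of an arc through $z$;*

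*(iv) $\mu$ is bounded independently of $\varepsilon$.*

*Proof.* For distinct $F,q\in\partial\Theta$ we have $\operatorname{Re}\frac{F-o}{F-q}=\frac12$. Along the slit, the logarithmic $s$-derivative of $\mu/|E-q|$ is therefore $-j\phi'/2$. Comparing with (8), both sides of the slit give
$$v(F)=\sqrt{\frac{\varepsilon^2-m_*^2}{|F|^2-m_*^2}} . \tag{10}$$
So $u$ is well defined, and it is continuous by compactness. Off the slit and finitely many arcs, (6) shows that $u$ is smooth, with $|\nabla u|=1/\mu$. The boundary values follow from (9).

(i) On $\gamma_s$ we have $v|z|=\mu m|\eta-\eta_0|$. Since $0\notin\Theta_s$, we have $b\le b_e<b_0$. Hence $v|z|$ is least at $E$. There it equals $\varepsilon$ in the first case, and it is at least $\varepsilon$ by (10) in the second.

(ii) Off the slit, and at its tip, there is one limiting pole, which lies on $C$. At any other point $F$ of the slit there are two, $q$ and $\tilde q$, with $|q|<|\tilde q|$. The points $F,q,\tilde q$ lie on the same circle $\partial\Theta$. Apply (P2) and Lemma 1(c).

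(iii) It suffices to show that no subgradient exists at such a point $F$. The arcs cover the right side of the curve $E(s)$. This holds along $\partial B$, and the orientation is constant. For $s<s_*$, that curve runs along the slit toward $o$. Thus, facing $o$ from $F$, the right side has pole $q$ and the left side has pole $\tilde q$.

Since $j>0$, the triangle $F,q,\tilde q$ is counterclockwise. The rightward component of $(F-q)/|F-q|^2$ is therefore smaller than that of $(F-\tilde q)/|F-\tilde q|^2$. These vectors are the one-sided gradients of $\ln u$. So $u$ has a concave corner at $F$.

(iv) In the first case $\mu<m_1$. In the second, $\mu=v(F)|F-q|$ and $\ln v(F)=\frac12\int_\phi^{\phi(s_\varepsilon)}j$. The function $j$ is bounded independently of $\varepsilon$. $\square$

### D. Outside the oval

We begin with a family of arcs that does not depend on $\varepsilon$. Put $E(s)=0$ for $s\le s_f$. For $s_f<s\le s_\pi$, let $E(s)$ be the root in $(0,m)$ of
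$$kx^2+2x-\alpha\beta(m-m_f)=0 .$$
The left side is negative at $0$, equals $P(m)>0$ at $m$, and decreases with $m$ when $0<x<m$. The root is therefore unique and strictly increasing in $s$.

For $s>s_f$ the point $E$ lies on $\partial\Omega_s$, which is orthogonal to the real axis. Hence (5) holds with equality throughout. Explicitly,
$$\chi=\frac{m'}m\quad(s\le s_f),\qquad \chi=\frac{1+\operatorname{Im}\tau}{2\operatorname{Im}q}\quad(s_f<s<s_\pi). \tag{11}$$
For the second formula, tangency of $\gamma_s$ to the real axis gives $\chi=(\operatorname{Im}\tau\pm1)/(2\operatorname{Im}q)$, and continuity at $s_f$ selects the sign. Thus $\chi>0$ on $(0,s_\pi)$, and $\chi=0$ at both ends.

We have $b_e=b_0$ for $s\le s_f$ and $b_e=-k/(2n)$ afterward. So $b_e$ has the sign of $s_c-s$, where $s_c=\max(s_*,s_b)$.

The first arc is $[-m_0,0]$. The last runs along the real axis from $-m_1$ through $\infty$ to $E(s_\pi)$. By Lemma 2, every $z\notin K\cup\{0\}$ with $\operatorname{Im}z\ge0$ lies on exactly one arc $\gamma_s$. Its *coordinates* $s$ and $b=b(s,z)$ depend continuously on $z$.

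Next let $g=m$ on $[0,s_*]$, and $g(s)=m_*+s-s_*$ on $[s_*,s_\circ]$. This is the length of a taut string from $0$ to $q(s)$, wound counterclockwise around $K$. Put $g_\varepsilon=\varepsilon$ if $\varepsilon\le m_*$, and $g_\varepsilon=g(s_\varepsilon)$ otherwise. On $[0,s_\pi]$, solve
$$\rho'=\max\{g',\ \chi\rho\},\qquad \rho(0)=m_0-g_\varepsilon, \tag{12}$$
and write $\Delta=\chi\rho-g'$.

**Lemma 3.** *The set $\{s>0:\Delta(s)\ge0\}$ is empty if $\alpha^2+\beta^2\le1$. In general it is empty, or $\{s_b\}$, or an interval $[s_1,s_2]$ with $s_f<s_1<s_b<s_2<s_\pi$ and $\Delta>0$ in its interior. For $s$ in this set, $\rho(s)>|z-q(s)|$ at every $z\in\gamma_s$ with $b>0$.*

*Proof.* On $(0,\min(s_f,s_*)]$ the solution is $\rho=m-g_\varepsilon$, and $\Delta<0$. Also $\Delta(s_\pi)=-1$. Wherever $s>0$ and $\Delta\ge0$, we have $\rho>0$ and
$$\Delta'=\rho\,b_e(b_e+\kappa)-g''.$$
This is negative for $s>s_c$, where $-\kappa/2\le b_e<0$ and $g''=0$. It is positive for $s_*\le s<s_b$.

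Now let $s_f<s<s_*$. Then $b_e>b_0>0$, because $0\notin\Omega_s$. Moreover, $\arg\eta(s,x)$ decreases as the real number $x$ moves from $0$ to $E$, so $b_e/\chi>mb_0/m'$. Together with $\chi\rho\ge m'$, this gives
$$\rho b_e>mb_0 . \tag{13}$$
By (4) and Lemma 1(a), $\Delta'>0$ here as well. These signs prove the description of the set.

Finally, $\rho^2|\eta|^2=(\rho\chi)^2+(\rho b)^2$ on $\gamma_s$. For $b>0$ this exceeds $1$. This is immediate if $s\ge s_*$, and it follows from (13) and (4) if $s<s_*$. $\square$

For a point $z$ with coordinates $s$ and $b\ge0$, let $s_+$ be the first $\sigma\ge s$ at which $b(\sigma,z)=0$. Since $b(s_\circ,z)<0$, we have $s_+<s_\circ$. If $b\ge0$ and $\Delta(s)\le0$, define
$$v(z)=\max_{s\le\sigma\le s_+}\frac{\lambda(\sigma)}{|z-q(\sigma)|},\qquad \lambda(\sigma)=\rho(s)+g(\sigma)-g(s). \tag{14}$$
At all other points, define
$$v(z)=\frac{\hat\rho(s)}{|z-q(s)|},\qquad \hat\rho(s)=\rho(s_b)\exp\int_{s_b}^s\chi , \tag{15}$$
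with $\hat\rho$ replaced by $0$ if $\Delta$ is never positive. When $[s_1,s_2]$ exists, $\hat\rho=\rho$ on it and $\hat\rho\le\rho$ after it. Put $v(0)=0$.

**Proposition 2.** *The function $u=1/\max(1,v)$ is locally Lipschitz on $\mathbb C\setminus K$ and tends to $0$ at $C\setminus\overline B$. Moreover:*

*(i) $u=1$ on $\overline B\setminus K$;*

*(ii) at points of $O$, no supergradient has its pole in $\operatorname{int}K$;*

*(iii) where $u<1$, every subgradient has its pole in $K$;*

*(iv) for fixed $z$ and $c>1$, at most two values of $\varepsilon$ satisfy $v_\varepsilon(z)=c$.*

*Proof.* **Continuity of $s_+$.** We claim that $a\le0$ on $[s,s_+]$. Initially $a=-\chi\le0$. By (3), it suffices to show that $b+\kappa>0$ whenever $a=0$ and $b>0$.

This is clear if $\kappa\ge0$. At $\sigma=0$ it follows from $b>b_0$. In the remaining case $k<0$, and the outward normal descends to the real axis at the center of $\Omega_\sigma$. Since $\operatorname{Im}z\ge0$, we get $b\ge-k/n>-\kappa$.

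It follows that $b'\ge2ab$ wherever $\kappa\le0$, so $s_+>s_i$. Hence $b'(s_+)=a\kappa<0$. Thus $s_+$ and the maximum in (14) are continuous in $z$.

**The maximizer in (14).** Put $f=\lambda-|z-q|$ and $\Gamma=g'+\lambda a$. Then
$$f'=g'+\cos\arg\eta,\qquad(\lambda|\eta|)'=|\eta|\Gamma,\qquad\Gamma(s)=-\Delta(s)\ge0 .$$
For $s_*\le\sigma<s_+$ we have $f'>0$. For $\sigma<s_*$, Lemma 3 gives $\lambda=m-g_\varepsilon<m$, and $f'=\cos\arg\eta-\cos\arg\eta_0$.

If this last expression vanishes, then $z$ lies between $q$ and $0$. Hence $b>b_0$, and $\arg\eta-\arg\eta_0$ increases there. From then on $f$ decreases, and $s_+\le s_*$, because $\arg\eta_0(s_*)=\pi$. Consequently $\{f\ge0\}$ is an interval.

At a zero $\sigma<s_+$ of $\Gamma$ in this interval,
$$\Gamma'=g''-\lambda b(b+\kappa)<0 .$$
For $\sigma\ge s_*$ this is immediate. For $\sigma<s_*$, the relations $\lambda|\eta|\ge1$ and $\lambda a=-m'$ give $\lambda b\ge mb_0$. Hence $b>b_0$, and (4) applies.

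So the maximizer $\hat\sigma$ is unique when $v\ge1$, and any such zero of $\Gamma$ equals $\hat\sigma$. Using also $\Gamma(s_+)=g'-\lambda|\eta|$, we obtain:

- If $v>1$, then $\hat\sigma<s_+$ and $\Gamma(\hat\sigma)=0$.
- If $v=1$ and $\hat\sigma<s_*$, then $f(\hat\sigma)=f'(\hat\sigma)=0$, so $|z|=g_\varepsilon=\varepsilon$.
- If $v=1$ and $\hat\sigma\ge s_*$, then $\hat\sigma=s_+$, so $z=q-\lambda\tau$ lies on an involute of $C$.

**Regularity.** In (15), put $\hat\sigma=s$. The two definitions meet in two ways.

If $s\in\{s_1,s_2\}$ and $b\ge0$, then Lemma 3 and $\Gamma(s)=0$ give $\hat\sigma=s$ in (14), and the formulas agree. If $b=0$ and $s\notin[s_1,s_2]$, then (14) gives $\rho\chi\le1$ and (15) gives less than $1$.

Thus $u$ is continuous, and $q(\hat\sigma)$ is continuous on $\{v\ge1\}$ in the closed upper half-plane. Where $v>1$, off the real axis and finitely many arcs, $\nabla u$ has pole $q(\hat\sigma)$. Its length is at most $1/\operatorname{dist}(z,K)$, which gives the Lipschitz property. At $C\setminus\overline B$ we have $\rho\ge g-g_\varepsilon>0$, so $v\to\infty$.

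**Proof of (i).** First suppose that (14) holds with $\lambda=g-g_\varepsilon$, and that $v>1$. We show that $|z|>\varepsilon$.

If $f>0$ at some $\sigma\le s_*$, this follows from the triangle inequality. Otherwise $f(s_+)>0$, so $z=Y(s_+)$, where $Y=q-(g-c)\tau$ for some $c>g_\varepsilon$. For $\sigma\ge s_*$,
$$Y'=\kappa(g-c)\nu,\qquad\langle Y,\nu\rangle=-m^2b_0\ge0 .$$
Hence $|Y|$ is nondecreasing where $\sigma\ge s_*$ and $g\ge c$.

If $c\le m_*$, this part of $Y$ starts with $|Y(s_*)|=c>\varepsilon$. Otherwise it starts at $q(\sigma_0)$, where $g(\sigma_0)=c$. Here $\sigma_0\le s_\pi$, since otherwise $Y$ would stay below the real axis. Then $c>g_\varepsilon$ gives $m(\sigma_0)>\varepsilon$.

This proves (i) when $\Delta$ is never positive. In the other case it shows, with Lemma 3, that $\gamma_{s_1}$ misses $\overline B\setminus K$. The upper half of $\overline B\setminus(K\cup\{0\})$ is connected, because $P$ increases with $\operatorname{Re}z$ on circles about $0$. Its points near $0$ have $s<s_1$. Hence all its points do, and the first argument applies.

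**Proof of (ii) and (iii).** We may assume $z\in O$ and $v\ge1$. Write $q=q(\hat\sigma)$. The limiting poles are among $q$, the point $\bar q$ if $z$ is real, and $\infty$ if $v=1$. On $(-m_0,-\varepsilon)$ we have $\hat\sigma=0$. So the following cases are exhaustive.

*Case 1: $z$ is not real, or $q$ is real.* If $v>1$, the only pole is $q\in C$. If $v=1$, then by (P1) the poles lie on the ray from $q$ directed away from $z$. For (14), this is the ray of Lemma 1(d). For (15), Lemma 3 gives $b\le0$. Then $k\ge0$, and the ray lies in $\Omega_s$.

*Case 2: $z>0$ and $q$ is not real.* Here $z=E(s)$. For (14) we have $s\le\hat\sigma\le s_b$, because $z\le E(s_b)$ implies $b(s_b,z)\le0$. For (15) we have $\hat\sigma=s$. In both cases $\operatorname{Im}q>0$ and $0<z\le E(\hat\sigma)$, so $z$ is not interior to $\Omega_{\hat\sigma}$.

If $v>1$, then $u$ decreases linearly in both directions $\pm i$, and there is no subgradient. If $v>1$ or $\hat\sigma\ge s_b$, all limiting poles lie in $\Omega_{\hat\sigma}$, and (P2) gives (ii).

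It remains to treat $v=1$ and $s_*\le\hat\sigma<s_b$. The supergradients lie in the triangle with vertices $0,\xi,\bar\xi$, where $\xi=-\tau/\lambda$ has negative real part. By Lemma 1(d) and (P2), no side of this triangle has a pole in $\operatorname{int}K$. The vectors with poles in $\operatorname{int}K$ form a connected set containing the positive number $1/(1+z)$. That set therefore misses the triangle.

*Case 3: $z<-m_1$.* Here $s=s_\pi$ and $\Gamma(s)=1$, so $\operatorname{Im}q<0$ and $0<k<1$. Just above the axis, $\nabla u$ is either zero or close to a fixed vector pointing up and to the left. Hence $u$ is nondecreasing from $z$ throughout a sector of opening greater than $\pi$. The only possible supergradient is $0$, which proves (ii).

For (iii), let $x$ be the second real point of the circle through $z,q,\bar q$. Since $v>1$, we have $\langle z-q,kq+1\rangle>0$. Write $kq+1=k(q+1)+(1-k)$ and use $z<\operatorname{Re}q$. This gives $\langle z-q,q+1\rangle>0$, so $z<x<-1$. On that circle,
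$$\frac{P(w)}{|w|^2}=1-\beta^2+\frac2{z+x}-\frac{2\alpha\beta}{|w|}+\Big(1-\alpha^2+\frac{2zx}{z+x}\Big)\frac1{|w|^2}.$$
The last bracket is negative, so this expression increases with $|w|$. On the arc from $q$ to $\bar q$ that avoids $z$, we have $|w|\le|q|$ and hence $P(w)\le0$. Now apply (P1).

**Proof of (iv).** The coordinates of $z$ do not depend on $\varepsilon$. By uniqueness for (12), $\rho(s)$ is strictly decreasing in $\varepsilon$. Each of (14) and (15) therefore takes the value $c$ at most once. $\square$

## IV. Optimal Strategies

For a covector $p=(p_A,p_D,p_T)$, define the Hamiltonian
$$\mathcal H(p)=|p_A|-\alpha|p_T|-\beta|p_D| .$$
Let $S$ be a closed set of pairs $(t,\mathbf x)$. A *proximal normal* at $y\in S$ is a nonnegative multiple of $y'-y$, where $y$ is a point of $S$ nearest to $y'$. Call $y$ *good for the Attacker* if every proximal normal $(p_t,p)$ at $y$ satisfies $p_t\le\mathcal H(p)$. Call it *good for the team* if every such normal satisfies $p_t\le-\mathcal H(p)$.

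**Lemma 4** (extremal aiming [13]). *Let the play start in $S$, and let $\delta>0$. Either side can keep $(t,\mathbf x)$ within $\delta$ of $S$ for as long as the nearest points of $S$ are good for that side.*

*Proof.* At time $t_j$, let $(p_t,p)$ be the vector from a nearest point of $S$ to the current pair. Each player on that side flies opposite to its component of $p$, with any heading if that component is zero. During a step of length $h_j$, the squared distance to $S$ grows by at most $4h_j^2$. Choose $\sum h_j=\infty$ and $4\sum h_j^2<\delta^2$. $\square$

All our sets are invariant under rigid motions, so their normals satisfy
$$p_A+p_D+p_T=0,\qquad(x_D-x_A)\wedge p_D+(x_T-x_A)\wedge p_T=0 .$$
For $r>0$, these relations make all components of $p$ parallel to one plane containing the players. This remains true when the players are collinear. It therefore suffices to check goodness in dimension two.

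Take $x_A=0$, $x_D=-r$, $x_T=rz$, and write $p\cdot\mathbf x=rU$. The relations become $\bar p_D=\bar p_Tw$ and $\bar p_A=-\bar p_T(1+w)$, with $w=z-U/\bar p_T$. Hence
$$\mathcal H(p)=|p_T|\,\psi(w). \tag{16}$$
If $p_T=0$, then instead $\mathcal H(p)=(1-\beta)|U|$.

If $p$ is a subgradient or supergradient of $ru(z)$, then $U=u(z)$. The vector $p_T$ is then a subgradient or supergradient of $u$, and $w$ is its pole.

Finally, suppose $S$ is locally $\{r\Phi(t,z)\le c\}$, with $\Phi$ Lipschitz and $c>0$. Its boundary is then a Lipschitz graph in the variable $r$, so its proximal normals are nonnegative multiples of subgradients of $r\Phi$. For the reverse inequality, they are nonpositive multiples of supergradients.

**Lemma 5.** *For every $w\notin\operatorname{int}K$, we have $V^+\le r|z-w|+\ell|w|$.*

*Proof.* We may assume that $w\notin K$ and that $z,w$ lie in the closed upper half-plane. Join $w$ to the positive real axis along a circle about $0$, and continue along the axis to $0$. On this path the modulus does not increase, and $\psi\ge\gamma$ for some $\gamma>0$.

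Let $w(t)$ follow the path at speed $\gamma/(r(0)+1+2t)$. It reaches $0$ in finite time. Choose $c>r(0)|z(0)-w|$ and let $S=\{r|z-w(t)|\le c\}$. Near the play, $r|\dot w|\le\gamma\le\psi(w(t))$. By (16), these points of $S$ are good for the Attacker.

Up to an arbitrarily small error, the Attacker thus maintains $R\le c+r|w(t)|$. This gives $R\le c+\ell|w|$ at interception or when $w(t)=0$, whichever comes first. $\square$

*Proof of Theorem 1.* Fix $\varepsilon\in(0,m_1)$, and let $u$ be given by Propositions 1 and 2.

**Step 1: $V^-\ge\varepsilon\ell$ on $\mathcal R_\varepsilon$.** For a suitable $c\in(0,\ell)$, the initial state belongs to
$$\{z\in K\setminus B\}\cup\{z\in I,\ ru\ge\ell\}\cup\{z\in O,\ ru\le c\}.$$
Let $S$ be the closure of this set, at every time. By the boundary values of $u$, each point of $S$ with $r>c$ belongs to one of the three pieces.

The first piece is invariant under dilation, so normals there have $U=0$ and $w=z\in K$. On the second piece, use Proposition 1(ii). On the third, $r>c$ forces $u<1$, and Proposition 2(iii) applies. By (16), every point of $S$ with $r>c$ is good for the team.

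Lemma 4 keeps the play arbitrarily close to $S$ until interception, or for all time if none occurs. By Proposition 1(i), $R\ge\varepsilon\min(r,\ell)$ on $S$. This proves the claim.

**Step 2: $V^+\le\varepsilon\ell$ if $z\in O$ and $ru>\ell$.** The Attacker must make progress as well as avoid interception. Choose $c>\ell$ and $\theta_0>0$ such that $ru-\theta_0L\ge c$ initially. Let $S$ be the closure of
$$\{z\in O,\ ru-\theta(t)L\ge c\},$$
where $\theta$ increases from $\theta_0$ as specified below.

Fix a small $\delta'>0$. At points of $S$ with $|z|\ge\varepsilon+\delta'/2$, the inequality $u\ge\theta_0|1+z|$ confines $z$ to a compact subset of $O$. On that subset, $\psi(z)/|1+z|\ge\gamma$ for some $\gamma>0$.

Let $p$ be a supergradient of $ru$ at such a point. Proposition 2(ii) gives $\mathcal H(p)\ge0$. Together with $L>\alpha r+\beta R$, this yields
$$ru=p\cdot\mathbf x\le R|p_T|+r|p_D|\le\frac{L|p_A|}{\alpha\beta}.$$
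The covector $p^1=p-(ru/L)\nabla L$ has $U=0$ and the same $A$-component as $p$. By (16), $\mathcal H(p^1)=|p_A|\psi(z)/|1+z|$. Since $\mathcal H$ is concave for fixed $p_A$,
$$\mathcal H(p-\theta\nabla L)\ge\frac{\theta L}{ru}\,\mathcal H(p^1)\ge\alpha\beta\gamma\theta_0 .$$

Take $\dot\theta=\alpha\beta\gamma\theta_0/(L(0)+1+2t)$. Near the play, $\dot\theta L\le\mathcal H(p-\theta\nabla L)$, so these points are good for the Attacker.

On $S$ we have $r\ge c>\ell$, so there is no interception. Since $L\ge\alpha r$ on $S$, it has no points with $\theta>1/\alpha$, and $\theta$ exceeds this level in finite time. For $\delta$ small enough in Lemma 4, the play must therefore reach a shape $z\notin K$ with $|z|\le\varepsilon+\delta'$. Apply Lemma 5 with $w=z$, and let $\delta'\to0$.

**Step 3: $V^+\le\varepsilon\ell$ if $z\in I$ and $ru\le\ell$.** If $\varepsilon\le m_*$, then $\mu=\varepsilon-m$, and Lemma 5 with $w=q(s)$ proves the claim.

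Let $\varepsilon>m_*$, and let $\theta>0$ be constant. By Proposition 1(iii), a subgradient of $u+\theta$ has pole
$$w=q+\theta\mu\,\frac{q-z}{|q-z|}.$$
The vector $q-z$ points strictly to the outer side of the tangent at $q$. For $s\le s_*$, its angle with the tangent is bounded below, because $\chi$ is bounded there and $b\le-(1-\beta^2)/(2n)$. For $s\ge s_*$, the curvature of $C$ is positive. Hence, for small $\theta$, we have $w\notin K$ for all $z\in I$.

Fix such a $\theta$, and then a small $\delta'>0$. Where $\operatorname{dist}(z,\partial I)\ge\delta'/2$, the subgradients of $r(u+\theta)$ satisfy $\mathcal H\ge\gamma$ for some $\gamma>0$. The corresponding points of
$$\{z\in I,\ r(u+\theta)\le\ell+\theta r(0)-\gamma t\}$$
are good for the Attacker. On this set, $r$ is bounded independently of $\delta'$.

In finite time, either interception occurs with $|z|<\varepsilon$, or $z$ comes within $\delta'$ of $\partial I$. The first outcome gives $J\le\varepsilon\ell$. In the second, $\min\{\operatorname{dist}(z,C),|1-u|\}\to0$ uniformly as $\delta'\to0$.

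If $z$ is close to $C$, Lemma 5 gives a miss distance of at most $\varepsilon\ell+o(1)$. If $u$ is close to $1$, then already $R\le\varepsilon(\ell+\theta r(0))+o(1)$. Let $\delta'\to0$ and then $\theta\to0$.

**Step 4: $V^+\le m_1\ell$ everywhere.** If $|z|>m_1$, the argument of Step 2 applies with $\varepsilon=m_1$ and $u\equiv1$. If $z\notin K$ and $|z|\le m_1$, use Lemma 5.

If $z\in K$, let the Attacker fly at the Defender with a small sampling step $h$. Should $z\notin K$ at a sampling instant, the previous cases apply. Otherwise interception occurs in finite time, and $R\le m_1(\ell+2h)$ at the last sampling instant before it.

**Step 5: conclusion.** Let $\varepsilon^*$ be the supremum in (1). Step 1 gives $V^-\ge\varepsilon^*\ell$. If $\varepsilon^*=m_1$, Step 4 finishes the proof.

Otherwise take $\varepsilon\in(\varepsilon^*,m_1)$, so that $\mathbf x\notin\mathcal R_\varepsilon$. Lemma 5, Step 2, or Step 3 gives $V^+\le\varepsilon\ell$, unless $z\in O$ and $v_\varepsilon(z)=r/\ell$. By Proposition 2(iv), this exception occurs for at most two values of $\varepsilon$. Hence $V^+\le\varepsilon^*\ell$. $\square$

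## V. Examples

Throughout this section, the assumptions of Theorem 1 hold.

**Corollary 1.** *The maximum of the Value over all states is*
$$m_1\ell=\ell\,\frac{V_A+V_T}{V_A-V_D}.$$
*Moreover, there is a constant $\Lambda(\alpha,\beta)>0$ such that, whenever $r\operatorname{dist}(z,C)\ge\Lambda\ell$,*
$$V=\begin{cases}m_1\ell,&L<\alpha r+\beta R,\\ 0,&L>\alpha r+\beta R.\end{cases}$$

*Proof.* The weights in (9), (14), and (15) are bounded above independently of $\varepsilon$, by Proposition 1(iv) and by (12). Hence $v_\varepsilon(z)\le\Lambda/\operatorname{dist}(z,C)$ for some $\Lambda$. Under the stated condition, the state lies in every $\mathcal R_\varepsilon$ if $z\in K$, and in none if $z\notin K$. The bound $V\le m_1\ell$ is part of (1). $\square$

An Attacker whose lethal radius exceeds $m_1\ell$ therefore wins from every state. Against any lethal radius below $m_1\ell$, the team wins on a nonempty open set. As $\ell\to0$ the Value tends to zero, in agreement with the remark on point interception in [6].

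*Example 1 (head-on engagement).* Let $z\in[-m_1,0]$. The relevant foot is $q(0)=-m_0$, and $v_\varepsilon(z)=(\varepsilon-m_0)/(|z|-m_0)$ on both $I$ and $O$. Formula (1) gives
$$V=\min\big\{m_1\ell,\ \max\{0,\ R-m_0(r-\ell)\}\big\}.$$
If the Target launches the Defender at range $r$, then $z=-1$ and
$$V=\min\Big\{\frac{1+\alpha}{1-\beta}\,\ell,\ \ \ell+\frac{\alpha+\beta}{1+\beta}(r-\ell)\Big\}.$$
For $\alpha=0.5$ and $\beta=0.9$, the Value reaches $15\ell$ at $r=20\ell$. An earlier launch gains nothing.

*Example 2 (inside the oval).* Let $z\in K$, and put
$$W=\min_{q\in C}\big(r|z-q|+\ell|q|\big).$$
If $W\le m_*\ell$, then $V=W$. Lemma 5 gives $V\le W$. For $\varepsilon<W/\ell$ we have $\mu=\varepsilon-m$, so the state lies in $\mathcal R_\varepsilon$.

At levels above $m_*\ell$, the barrier acquires the focal curve (7). If $z$ is on that curve and $r=\ell v_\varepsilon(z)>\ell$, then Steps 1 and 3 give $V=\varepsilon\ell$. By (10),
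$$V^2=R^2-\frac{1-\alpha^2}{1-\beta^2}\,(r^2-\ell^2).$$

*Example 3 (outside the oval).* Let $\alpha^2+\beta^2\le1$ and $z\notin K\cup\{0\}$, with coordinates $s,b$. Lemma 3 gives $\rho=g-g_\varepsilon$. If $b<0$, then $V=0$. Otherwise put
$$W=\max_{s\le\sigma\le s_+}\big(\ell g(\sigma)-r|z-q(\sigma)|\big).$$
By (1), (14), and Proposition 2(i),
$$V=\ell\sup\{\varepsilon\in(0,m_1):\ \ell g_\varepsilon<W\}.$$
In particular, $V=\max(0,W)$ whenever $W\le m_*\ell$.

## VI. Conclusions

The miss-distance game of active target defense has been solved for one Defender that is slower than the Attacker and has a positive interception radius. The solution holds for simple motion in every dimension $d\ge2$ and for every Target speed between zero and the Attacker's. The barriers are envelopes generated by one Cartesian oval, and strategies based on positions alone guarantee the Value to any prescribed accuracy. Although a slow Defender cannot in general force interception, it can screen the Target indefinitely. The largest Value that this achieves is $\ell(V_A+V_T)/(V_A-V_D)$.
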